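# A SHORT PROOF THAT INTERVENTION COMPOSITION CHARACTERIZES CONSTRUCTIVE CAUSAL ABSTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal abstraction mapping is constructive when no low-level variable is relevant to two high-level variables. Fan and Zhang proved that, on either of two restricted intervention domains, a surjective mapping that realizes all high-level interventions is constructive exactly when it preserves intervention composition. Their proof uses four lemmas and an analysis of interventions on whole relevant sets. We give a direct proof that needs no auxiliary lemmas and treats both domains at once. The new step concerns one variable. If composition is preserved, fixing a shared variable must map to the empty intervention. That assignment can then be attached to an allowed intervention with a single target, which gives a contradiction. The proof requires only single-variable high-level interventions to be realizable, and it also yields Fan and Zhang's theorem for strong abstractions.

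## 1 INTRODUCTION

A causal abstraction summarizes the state of a detailed causal model by the state of a coarser one, in a way that respects interventions (Rubenstein et al., 2017; Beckers & Halpern, 2019). The summary is constructive if its coordinates are computed from disjoint sets of low-level variables. Beckers & Halpern (2019) expected their notion of strong abstraction to force this structure, given mild further assumptions.

Fan & Zhang (2026) showed that even analytic mechanisms and a full-rank mapping do not force it, and they identified a condition that does. Their main result (their Theorem 3) equates constructivity with preservation of intervention composition on two restricted domains. To obtain constructivity, they assign all variables relevant to one output and compute the high-level image of this assignment by proving two inclusions. Further lemmas supply the converse and carry the equivalence from one domain to the other. We ask: *what goes wrong if a single variable is shared?*

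The answer gives a shorter proof (Theorem 1). Suppose composition is preserved. An allowed intervention aimed at one output cannot assign the shared variable, because that could disturb another output. All outputs can therefore be set, one at a time, while the shared variable stays fixed. So fixing it has no high-level image other than the empty intervention, and it can be added to an intervention aimed at one output after all.

Appendix A contains the complete proof of both directions, starting from the definitions. Section 4 says which ingredients come from earlier work and which steps are no longer needed.

## 2 PRELIMINARIES

The setting and definitions are those of Fan & Zhang (2026), and Definition 2.2 goes back to Beckers & Halpern (2019). The low-level variables $X_1,\dots,X_n$ have state space $\mathcal X=\prod_r\mathcal X_r$. The high-level variables $Y_1,\dots,Y_m$, also called *outputs*, have state space $\mathcal Y=\prod_j\mathcal Y_j$, where every $|\mathcal Y_j|\ge2$. Value sets may be infinite. Fix a surjection $\tau:\mathcal X\to\mathcal Y$, and put $[d]=\{1,\dots,d\}$.

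**Definition 2.1** (Interventions acting on states)**.** A hard intervention $i=(S\leftarrow s)$ assigns the values $s$ to the variables indexed by $\mathrm{supp}(i)=S$. We write $ix$ for the state $x$ with those coordinates overwritten by $s$. Thus $i\mathcal X$ is the set of states that agree with $i$. The composite $i\circ k$ makes the assignments of both, and $i$ takes priority where they conflict. Hence
$$(i\circ k)x=i(kx),\qquad \mathrm{supp}(i\circ k)=\mathrm{supp}(i)\cup\mathrm{supp}(k).$$
The same notation applies at the high level, where $\mathcal I_H^*$ is the set of all hard interventions.

**Definition 2.2** (Canonical images and targets)**.** A low-level intervention $i$ is *canonical* if there is a high-level intervention $\omega(i)$ with
$$\tau(i\mathcal X)=\omega(i)\mathcal Y.\tag{1}$$
Since $|\mathcal Y_j|\ge 2$, there is at most one. The set of canonical interventions is $\mathcal I_L^\tau$. The outputs assigned by $\omega(i)$ are the *targets* of $i$.

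**Definition 2.3** (Relevance and constructivity)**.** Put $r\in R_j$ if two states that differ only at coordinate $r$ have different values of $\tau_j$. The mapping $\tau$ is *constructive* if $R_1,\dots,R_m$ are pairwise disjoint. Let $R_K=\bigcup_{j\in K}R_j$, and let $B_0=[n]\setminus R_{[m]}$ index the ignored variables.

States that agree on $R_j$ have the same value of $\tau_j$, as one sees by changing the other coordinates one at a time.

**Definition 2.4** (Composition preservation)**.** A set $D\subseteq\mathcal I_L^\tau$ satisfies $\mathrm{Comp}_D$ if
$$i\circ k\in D\quad\text{and}\quad\omega(i\circ k)=\omega(i)\circ\omega(k)\qquad\text{for all }i,k\in D.\tag{2}$$

**Definition 2.5** (Intervention domains)**.** For $B\subseteq[n]$, let
$$D(B)=\{i\in\mathcal I_L^\tau:\ \mathrm{supp}(i)\subseteq B\cup R_{\mathrm{supp}(\omega(i))}\}.\tag{3}$$
Fan and Zhang's restricted domains are $\mathcal J_\tau=D(B_0)$ and $\mathcal J_\tau^{\mathrm{rel}}=D(\varnothing)$. The full canonical domain is $\mathcal I_L^\tau=D([n])$.

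## 3 CHARACTERIZING CONSTRUCTIVITY THROUGH ONE SHARED VARIABLE

### 3.1 THE EQUIVALENCE ON BOTH RESTRICTED DOMAINS

**Theorem 1** (Composition characterizes constructivity)**.** *Let $D$ be $\mathcal J_\tau$ or $\mathcal J_\tau^{\mathrm{rel}}$. Suppose that $\omega(D)$ contains every single-variable intervention $Y_j\leftarrow b$. Then*
$$\boxed{\tau\text{ is constructive}\iff\mathrm{Comp}_D.}\tag{4}$$
*Under the same hypothesis, the implication from right to left also holds for $D=\mathcal I_L^\tau$.*

We call the hypothesis on $\omega(D)$ *coverage*. Fan & Zhang (2026, Theorem 3) assume $\omega(D)=\mathcal I_H^*$, so both versions of their theorem are special cases.

*Proof sketch.* Either side of (4) implies $\tau(ix)=\omega(i)\tau(x)$ for $i\in D$. Applying this identity to $k\mathcal X$ gives $\omega(i\circ k)=\omega(i)\circ\omega(k)$ for every canonical $k$, including those outside $D$. Taking $k\in D$ proves the forward direction. For the converse, take $k$ to fix one shared variable. The full argument is in Appendix A.

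**Example 3.1** (Overlapping majorities)**.** On $\{0,1\}^5$, let
$$\tau(x)=\big(\mathrm{maj}(x_1,x_2,x_5),\ \mathrm{maj}(x_3,x_4,x_5)\big).$$
The interventions $(X_1,X_2)\leftarrow(a,a)$ and $(X_3,X_4)\leftarrow(b,b)$ each set one output and never change the other. Testing them alone would not reveal that $X_5$ is shared.

However, they produce every high-level state while $x_5=1$, so $\omega(X_5\leftarrow1)=\varnothing$. The restricted domains exclude $X_5\leftarrow1$ on its own. They admit it as part of $i=\big((X_1,X_2,X_5)\leftarrow(0,0,1)\big)$, whose image is $Y_1\leftarrow0$. If $k$ assigns the whole state $(0,0,0,1,0)$, then
$$\omega(i\circ k)=\big((Y_1,Y_2)\leftarrow(0,1)\big),\qquad\omega(i)\circ\omega(k)=\big((Y_1,Y_2)\leftarrow(0,0)\big).$$
The general proof finds a violation in the same way.

### 3.2 CONSEQUENCES FOR CAUSAL MODELS

In the sense of Beckers & Halpern (2019), a $\tau$-abstraction $(M_H,\mathcal I_H)$ of $(M_L,D)$ requires a surjective $\tau$, the equality $\omega(D)=\mathcal I_H$, and consistency of the two models under $D$. It is *strong* when $D=\mathcal I_L^\tau$ and $\mathcal I_H=\mathcal I_H^*$. We use only the first two requirements.

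**Corollary 2** (Restricted and strong abstractions)**.** *Let $(M_H,\mathcal I_H^*)$ be a $\tau$-abstraction of $(M_L,D)$. If $D$ is $\mathcal J_\tau$ or $\mathcal J_\tau^{\mathrm{rel}}$, then $\mathrm{Comp}_D$ is equivalent to constructivity of $\tau$. If the abstraction is strong, then $\mathrm{Comp}_D$ implies constructivity of $\tau$.*

*Proof.* The equality $\omega(D)=\mathcal I_H^*$ gives coverage, so Theorem 1 applies. □

These two assertions are Corollary 4 and Theorem 2 of Fan & Zhang (2026).

## 4 RELATED WORK

**The earlier proof.** The characterization and both restricted domains are due to Fan & Zhang (2026), whose proof is the only earlier one we know. It consists of their Appendix D and Lemmas B.1, C.1, C.2, and C.3. (Our comparison and these numbers refer to the appendices of the conference manuscript.)

We retain two of their observations and prove both in place. Equation (5) below is statement 2 of their Lemma C.3 in different notation. Our derivations of it, and our forward direction, condense parts of that lemma's proof. Step 1 of our converse is a case of their Lemma B.1.

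Steps 2 and 3 of the converse are new. They reuse the calculation from the forward direction with one factor outside the allowed domain. This replaces the construction of an intervention on a whole relevant set and the two-inclusion computation of its image, which called on interventions with $m-1$ targets. The converse is also independent of $B$. We therefore need no comparison of coverage between domains (their Lemma C.1), no transfer of composition between domains (their Lemma C.2), and no separate proof for strong abstractions (their Appendix B).

**Interventions as algebraic operations.** Geiger et al. (2025) study the algebra of hard interventions under composition. Fan and Zhang credit Lorenz & Tull (2026, Proposition 70) with composition preservation for constructive abstractions on their induced domains. Viewing a hard intervention as a map that overwrites coordinates is standard; see, for example, Zaghw et al. (2026, Definition 1). In that view, (5) is an equivariance condition, similar to the one Higgins et al. (2018) use with group actions to define disentanglement.

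**Limitations.** The earlier proof is already elementary, and our gain is in length and in the number of steps. The weaker coverage hypothesis is only a convenience, because it implies full coverage once $\mathrm{Comp}_D$ holds. We keep the assumption of full product state spaces with finitely many coordinates. We do not revisit Fan and Zhang's universality construction or their other results.

## 5 CONCLUSION

Both directions of the characterization follow from one identity, which says that $\tau$ commutes with the allowed interventions. Disjoint relevant sets give this identity directly. Under coverage, a shared variable contradicts it, on either restricted domain and on the full canonical domain.

## A PROOF OF THEOREM 1

*Proof.* Write $D=D(B)$. Both directions use the identity
$$\tau(ix)=\omega(i)\,\tau(x)\qquad(i\in D,\ x\in\mathcal X).\tag{5}$$
Whenever it holds, we have $\tau(ik\mathcal X)=\omega(i)\tau(k\mathcal X)=\omega(i)\omega(k)\mathcal Y$ for every canonical $k$. By (1), this says that $i\circ k$ is canonical and
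$$\omega(i\circ k)=\omega(i)\circ\omega(k)\qquad(i\in D,\ k\in\mathcal I_L^\tau).\tag{6}$$

**Constructivity implies $\mathrm{Comp}_D$, for $B\subseteq B_0$.** Let $i\in D$, and compare coordinate $j$ on the two sides of (5). If $i$ targets $Y_j$, both equal the value assigned by $\omega(i)$, by (1). Otherwise $\mathrm{supp}(i)$ misses $R_j$, by (3) and disjointness, so both equal $\tau_j(x)$. Thus (5) and (6) hold. Composition takes unions of supports at both levels, so (3) and (6) also give $i\circ k\in D$ for $i,k\in D$.

**$\mathrm{Comp}_D$ implies constructivity, for any $B$.** Given $x$, let $k$ assign each variable in $R_{[m]}$ its value in $x$. Then $\tau(k\mathcal X)=\{\tau(x)\}$, so $k$ is canonical, targets every output, and lies in $D$. Since $x\in k\mathcal X$, (1) and (2) give
$$\tau(ix)\in\tau(ik\mathcal X)=\omega(i)\omega(k)\mathcal Y=\{\omega(i)\tau(x)\}\qquad(i\in D).$$
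Thus (5) and (6) hold again. Suppose that some $X_r$ is relevant to two outputs, and let $h=(X_r\leftarrow c)$ for any value $c$.

1. *No $i\in D$ with a single target assigns $X_r$.* At least one of the two outputs, say $Y_j$, is not the target of $i$. By (5), $\tau_j(x)=\tau_j(ix)$ for all $x$. If $i$ assigned $X_r$, the right side would not depend on $x_r$, contrary to $r\in R_j$.

2. *The intervention $h$ is canonical, with $\omega(h)=\varnothing$.* Given $y\in\mathcal Y$, use coverage to choose $i_1,\dots,i_m\in D$ with $\omega(i_j)=(Y_j\leftarrow y_j)$. Apply them in turn to any state in $h\mathcal X$. The result stays in $h\mathcal X$ by Step 1, and $\tau$ maps it to $y$ by (5). Hence $\tau(h\mathcal X)=\mathcal Y$.

3. *Attach $h$ to an allowed intervention.* By coverage, choose $i\in D$ whose only target is an output to which $X_r$ is relevant. Step 2 and (6) give $\omega(i\circ h)=\omega(i)$, so $i\circ h\in D$ by (3). This intervention has a single target and assigns $X_r$, contradicting Step 1.

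Hence no variable is relevant to two outputs, and $\tau$ is constructive. □
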